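# Miss Counts at a Single Size Reveal the Popularity Profile of a Large LRU Cache with Poisson Requests and a Strictly Convex Miss Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** When content is encrypted, an Internet Service Provider (ISP) that hosts a cache for a Content Provider (CP) sees little more than the number of misses per time slot. Content-oblivious cache partitioning rests on two premises about these counts: that they keep content popularity confidential, and that the allocation must be perturbed to learn what more storage is worth.

We show that both premises fail for large Least Recently Used (LRU) caches. Suppose that requests are Poisson, and that the miss ratio and the normalized curvature of the miss curve at the current size $\theta$ are bounded away from zero. From the counts recorded over about $n\theta$ requests at that one size, with $n$ large and $\theta\ge n^5$, we recover the miss ratio with $j$ slots and the request share of the $j$ most popular objects. This holds with high probability, to any fixed accuracy, for all $j$ within a factor of order $\log n$ of $\theta$. The required $n$ depends on neither the cache size nor the catalog size. The factor $\log n$ is optimal when the counts carry Gaussian measurement noise. Without curvature, exponentially many requests can be necessary. For reversible Markov-modulated popularity, under the same two lower bounds, the counts determine the miss curve once its slope at $\theta$ is known.

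## I. Introduction

Encryption hides from ISPs the object identities on which caching used to rely. Araldo, Dán and Rossi [1], [2] proposed that the ISP split its storage among the CPs, let each CP manage its share, and adjust the shares from aggregate miss rates. Their algorithm, SDCP, perturbs each share by one slot and follows the measured gradient. A main argument for this design is that aggregate miss rates do not expose content popularity.

This leaves open what the miss counts actually contain. Their mean is one point of the miss curve, that is, of the miss ratio as a function of the cache size. The rest is treated as noise.

In this paper we show that the noise of an LRU cache encodes the rest of the curve. As the time lag grows, the covariance of the miss process falls in proportion to the height of the miss curve above its tangent. The lag therefore plays the role of the cache size, and the relation can be inverted.

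Our positive results assume a large cache whose miss ratio and curvature at the current size are bounded below.

- For Poisson requests, $n\theta$ requests at one size $\theta\ge n^5$ reveal the miss curve and the cumulative popularity between the sizes $\theta/R$ and $\theta R$, where $R$ is of order $\log n$ (Theorem 8).
- For a fixed number of such CPs, a single repartitioning reaches a nearly optimal allocation (Corollary 9).
- With measurement noise, no method improves the order of $R$ (Theorem 10). The curvature assumption cannot be dropped (Proposition 11).
- For reversible Markov-modulated requests, which include the ON-OFF model used in [1], the counts and the local slope determine the miss curve on any fixed range of relative sizes (Theorem 12). The local slope is the quantity that SDCP sets out to measure.

What is recovered is the sorted popularity, and not the identity of any object. The results concern LRU: under Poisson requests, a CP that stores a fixed set of objects produces independent misses. Our constants are large and not optimized, and we do not claim a practical estimator.

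Sec. II discusses earlier work. Sec. III gives the model and the algorithm, which Sec. IV analyzes. Sec. V treats lower bounds and changing popularity, and Sec. VI concludes.

## II. Related Work

Miss curves are usually computed from object identifiers, either exactly [3] or by sampling [4]. Popularity laws are estimated from per-object request counts [5]. SDCP [1], [2] needs no identifiers, but it changes the allocation and measures the curve only at the sizes it visits. Our method uses neither identifiers nor changes of size.

Our analysis starts from the characteristic time approximation of Fagin [6] and Che et al. [7], proved for independent stationary request processes in [8]. Gaussian limits for the eviction time appear in [9], [10]. A correction to the mean miss ratio is derived in [11], and the miss sequence under Zipf popularity is studied in [12]. These works derive the behavior of a cache from a known workload. We know of no earlier result that recovers the workload from aggregate misses at one size.

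Closest in spirit is the prediction of unseen species, where a labeled sample can be extrapolated by a logarithmic factor and no further [13]. Our lower bound uses the moment matching method of that literature [14]. We also borrow Bahadur's linearization of sample quantiles [15] and the two-constants argument of potential theory [16].

## III. Passive Miss Curve Recovery

### A. System Model and Problem Formulation

One CP runs LRU, in steady state, on $\theta$ slots and a finite catalog of unit-size objects. Time is measured in *cycles*, chosen so that requests arrive at mean rate $\theta$.

Different objects are requested independently. Requests for object $i$ form a Poisson process whose rate is a function $r_i\not\equiv0$ of a stationary, irreducible and reversible finite Markov chain with generator $Q_i$. We call such a workload *modulated*. Two states give the ON-OFF model of [17]. One state gives the *independent reference model* (IRM), in which object $i$ has popularity $p_i$ and rate $x_i=\theta p_i$.

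Let $L(j)$ be the LRU miss ratio with $j$ slots. Under the IRM, let $H(j)$ be the sum of the $j$ largest popularities. The ISP knows $\theta$ and the mean request rate, and never changes $\theta$. In time slot $k$, of length $T$, it observes

$$y_k=M\big(((k-1)T,kT]\big)+\sigma\sqrt{\theta T}\,G_k. \tag{1}$$

Here $M(I)$ is the number of misses in $I$, and the $G_k$ are standard Gaussians, independent of each other and of the requests. The noise level is $\sigma\in[0,1]$, and $\sigma=0$ means exact counts. The goal is to estimate $L$ and $H$.

The *age* of a request is the time since the previous request for the same object. Put $A_i=\operatorname{diag}(r_i)-Q_i$. The probability that $i$ is not requested in an interval of length $t$ is $z_i(t)=\langle\mathbf 1,e^{-tA_i}\mathbf 1\rangle$, with the inner product weighted by the stationary law. Requests for $i$ of age above $t$ arrive at rate $\langle\mathbf 1,e^{-tA_i}r_i\rangle=-z_i'(t)$.

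By reversibility, $A_i$ is self-adjoint and positive semidefinite, so $z_i$ is a mixture of exponentials. Hence the normalized working set size $f(t)=\theta^{-1}\sum_i(1-z_i(t))$ satisfies

$$f(0)=0,\qquad f'(t)=\int e^{-xt}\,\mu(dx) \tag{2}$$

for a probability measure $\mu$, which we call the *profile*. Under the IRM, $\mu=\sum_ip_i\delta_{x_i}$.

We allow any probability measure on $[0,\infty]$ as a profile, and use the weak topology. Mass at $\infty$ contributes nothing to (2). For $u>0$ define

$$\bar L(u)=f'(f^{-1}(u)),\qquad \bar H(u)=\inf_{y>0}\Big\{uy+\int(1-y/x)^+\mu(dx)\Big\}, \tag{3}$$

with $\bar L(u)=0$ for $u\ge f(\infty)$. Under the IRM, $H(j)=\inf_{v>0}\{jv+\sum_i(p_i-v)^+\}=\bar H(j/\theta)$. Lemma 2 shows that $L(j)$ is close to $\bar L(j/\theta)$.

At $u=f(t)$, the quantities $-\bar L'$ and $\bar L\bar L''$ are the mean and the variance of the law proportional to $e^{-xt}\mu(dx)$. So $\bar L$ is nonincreasing and convex with values in $[0,1]$, which gives

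$$0\le\bar L(v)-\bar L(u)\le1-v/u\qquad(0<v\le u). \tag{4}$$

We fix $\ell,\kappa>0$, known to the ISP, and assume that the profile lies in

$$\mathcal M=\{\mu:\ \bar L(1)\ge\ell,\ \ \bar L''(1)\ge\kappa\}. \tag{5}$$

This is a quantitative form, at one point, of the strict convexity assumed in [1]. For suitable $\ell,\kappa$ and large $\theta$, it holds for a Zipf law with exponent in $(0,1)$ on $\beta\theta$ objects, where $\beta>1$ is fixed.

**Table I. Notation for a profile in $\mathcal M$**

| Symbol | Meaning |
|---|---|
| $\tau=f^{-1}(1)$ | Characteristic time |
| $m=f'(\tau)=\bar L(1)$ | Miss ratio at the current size |
| $g=-f''(\tau)/m=-\bar L'(1)$ | Slope at the current size |
| $\nu(dx)=e^{-x\tau}\mu(dx)$ | Profile of the misses |
| $S=\lceil1/\ell\rceil+1$ | Largest lag used |
| $C,c$ | Positive constants, depending only on $\ell,\kappa$ unless stated |

### B. Passive Miss Curve Recovery (PMCR) Algorithm

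The height of $\bar L$ above its tangent at $1$, evaluated at $u=f(\tau+s)$, is

$$B(s)=f'(\tau+s)-m+g\,\big(f(\tau+s)-1\big). \tag{6}$$

To each profile in $\mathcal M$ we associate the function

$$\Gamma(s)=\begin{cases}gB(s),&0\le s<\tau,\\ gB(\tau)+B'(\tau),&s\ge\tau.\end{cases} \tag{7}$$

We will see that, under the IRM, $\Gamma(s)$ is the drop in the covariance of the miss process between lag $0$ and lag $s$. The algorithm measures this drop and fits a profile to it.

Fix a finite set $\mathcal M_n\subset\mathcal M$ that approximates every profile in $\mathcal M$ within $1/n$ in $m$, in $g$ and in $\Gamma\in L^1[0,S]$. Such a set exists by Lemma 1.

> **Algorithm 1: PMCR over $n$ cycles**
>
> 1. Set $q=\lfloor n^{1/6}\rfloor$ and $T=1/q$. Record $y_1,\dots,y_{nq}$.
> 2. Set $\hat m=(n\theta)^{-1}\sum_ky_k$.
> 3. For $h=1,\dots,Sq$, let $D_h$ be the average of $(y_{k+h}-y_k)^2$ over $1\le k\le(n-S)q$.
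> 4. Set $\hat\Gamma(s)=(D_h-D_1)/(2\theta T^2)$ for $(h-1)T<s\le hT$.
> 5. Choose $\hat\mu\in\mathcal M_n$ to minimize $|m-\hat m|+\int_0^S|\Gamma-\hat\Gamma|$.
> 6. Output $\hat L(j)=\bar L_{\hat\mu}(j/\theta)$, $\hat H(j)=\bar H_{\hat\mu}(j/\theta)$ and $\hat g=g_{\hat\mu}$.

The fit identifies the profile for the following reason. The jump of $\Gamma$ locates $\tau$. The derivative of $\Gamma$ just before the jump, divided by the size of the jump, equals $g$. Once $g$ is known, (6) is a linear differential equation for $f$, and (2) determines $\mu$.

## IV. Convergence Analysis of PMCR

We first collect facts about profiles (Sec. IV-A). We then show that $\hat\Gamma$ estimates $\Gamma$ (Sec. IV-B), invert this relation (Sec. IV-C), and apply the result to partitioning (Sec. IV-D).

### A. Preliminaries

**Lemma 1.** *The set $\mathcal M$ is compact, and $\tau$, $m$, $g$ and $\Gamma\in L^1[0,S]$ are continuous on it. On $\mathcal M$,*

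$$1\le\tau\le1/\ell,\qquad c\le g\le C,\qquad B'\ge0,\qquad B'(\tau)\ge c,$$

*and $|f'|,|f''|,|f'''|\le C$ on $[1/2,\infty)$.*

*Proof.* Since $f'$ is nonincreasing and at most $1$, we have $\tau m\le1\le\tau$. The derivative bounds follow from (2).

For $t>0$, the kernels $(1-e^{-xt})/x$ and $x^ke^{-xt}$ extend continuously to $x\in[0,\infty]$. Weak convergence of profiles therefore gives locally uniform convergence of $f$ and its derivatives on $(0,\infty)$. This proves that $\mathcal M$ is closed, hence compact, and gives the continuity claims.

The measure $\nu/m$ has mean $g$, and by (5) it is not a point mass. So $g>0$, and

$$B'(s)=\int(g-x)e^{-xs}\,\nu(dx)=\int(g-x)(e^{-xs}-e^{-gs})\,\nu(dx)>0 \tag{8}$$

for $s>0$. Compactness makes the bounds uniform. ∎

The next lemma is a uniform version of the approximation in [6], [8].

**Lemma 2.** *For every modulated workload and every $j\ge1$, $|L(j)-\bar L(j/\theta)|\le Cj^{-1/3}$.*

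*Proof.* We may take $j$ large. Let $u_\pm=(1\pm j^{-1/3})j/\theta$ and $t_\pm=f^{-1}(u_\pm)$.

A request of age $t$ misses exactly when at least $j$ other objects were requested in the preceding $t$ time units. For fixed $t$, this number is a sum of independent indicators with mean in $[\theta f(t)-1,\theta f(t)]$. By Chebyshev's inequality it is below $j$ at $t_-$ and at least $j$ at $t_+$, except with probability $Cj^{-1/3}$. A fraction $f'(t)$ of all requests has age above $t$, so

$$\bar L(u_+)-Cj^{-1/3}\le L(j)\le\bar L(u_-)+Cj^{-1/3}.$$

If $t_+$ does not exist, then $\bar L(u_+)=0$. If $t_-$ does not exist, then the catalog fits in the cache and $L(j)=0$. The bounds thus hold in all cases, and (4) completes the proof. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $\varepsilon'\in(0,1)$ with the following property. For any two profiles and any $u>0$, if $|f'-\tilde f'|\le\varepsilon'$ on $[\varepsilon'u,u/\varepsilon']$, then their values of $\bar L(u)$ differ by at most $\varepsilon$, and so do their values of $\bar H(u)$.*

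*Proof.* The change of variable $x\mapsto ux$ reduces the claim to $u=1$. We first check that $\bar L(1)$ and $\bar H(1)$ are continuous in $\mu$.

At a profile with $f(\infty)>1$, continuity of $\bar L(1)$ follows from local uniform convergence of $f$ and $f'$. Suppose instead that $f(\infty)\le1$, so that $\bar L(1)=0$. If approximating profiles had $\bar L(1)\ge a>0$, their characteristic times would have a limit point $t\in[1,1/a]$. Then $f(t)=1$ and $f'(t)\ge a$, which is impossible.

For $\bar H(1)$, restrict $y$ in (3) to $\{1/k,2/k,\dots,1\}$. This changes the infimum by at most $1/k$ and gives a continuous function of $\mu$.

If no $\varepsilon'$ existed, compactness would give two distinct profiles with the same $f'$ on $(0,\infty)$. This contradicts uniqueness of the Laplace transform. ∎

### B. Consistency

LRU couples all objects through the eviction time. The next lemma removes the coupling, up to an error smaller than the fluctuations.

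Let $\Phi_i(I)$ count the requests for $i$ in $I$ of age above $\tau$. Let $Z_i(t)$ indicate that $i$ is not requested in $[t-\tau,t)$. Define

$$Y(I)=\sum_iY_i(I),\qquad Y_i(I)=\Phi_i(I)-g\int_I\big(Z_i(t)-z_i(\tau)\big)\,dt. \tag{9}$$

The terms are independent, and $\mathbb EY(I)=\theta m|I|$.

**Lemma 4.** *Consider a modulated workload with profile in $\mathcal M$, and an interval with $|I|\le1$. Then $|Y_i(I)|\le C$ and $\sum_i\operatorname{Var}Y_i(I)\le C\theta$. With probability at least $1-C\theta^{-2}$,*

$$|M(I)-Y(I)|\le C\theta^{2/5}.$$

*Proof.* We have $\Phi_i(I)\le1$ because $|I|\le\tau$. Moreover, $Y_i(I)$ equals a fixed constant unless $i$ is requested in a given interval of length at most $\tau+1$. These probabilities sum to at most $\theta(\tau+1)$, which proves the first two claims.

Now take $\theta$ large and $I\subset[0,1]$. Put $\lambda=\log\theta$ and $\rho=\lambda^2\theta^{-1/2}$. Split $I$ into $\lceil\theta^{1/4}\rceil$ equal blocks. Let $U(a,b)$ be the number of distinct objects requested in $[a,b)$, and put $X(a,b)=U(a,b)-\theta f(b-a)$. Let $\Phi(J,s)$ count all requests in $J$ of age above $s$.

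With probability at least $1-\theta^{-2}$, the following bounds hold for all intervals in $[-S,1]$, all blocks $J$ and all $|s-\tau|\le\rho$:

$$|X(a,b)-X(a',b')|\le C\lambda\Big(1+\sqrt{\theta(|a-a'|+|b-b'|)}\Big), \tag{10}$$

$$\big|\Phi(J,s)-\Phi(J,\tau)-\theta|J|(f'(s)-m)\big|\le C\lambda^2\theta^{1/8}. \tag{11}$$

Indeed, each left side is the deviation from its mean of a sum of independent variables in $\{-1,0,1\}$, one per object. In (10), an object contributes only if it is requested in the symmetric difference of the two intervals. In (11), it contributes only through a request of age between $s$ and $\tau$, and a block contains at most one such request per object. The variances are thus at most $\theta(|a-a'|+|b-b'|)$ and $C\theta|J|\rho$. Bernstein's inequality and a union bound give (10) and (11) on a grid of mesh $1/\theta$. Monotonicity of $U$ and $\Phi$ extends them off the grid.

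Fix a block $J$ with left endpoint $t_0$. Put $\zeta=X(t_0-\tau,t_0)$, which is $O(\lambda\sqrt\theta)$ by (10). For $t\in J$ and $|s-\tau|\le\rho$, (10) and Taylor's formula give

$$U(t-s,t)=\theta+\theta m(s-\tau)+\zeta+O(\lambda\theta^{3/8}).$$

Let $s_\pm=\tau-\zeta/(\theta m)\pm C_1\lambda\theta^{-5/8}$, with $C_1$ a large constant. Both values lie within $\rho$ of $\tau$, and $U(t-s_-,t)<\theta<U(t-s_+,t)$ throughout $J$. So requests in $J$ of age at most $s_-$ hit, and those of age above $s_+$ miss:

$$\Phi(J,s_+)\le M(J)\le\Phi(J,s_-).$$

By (11) and $f''(\tau)=-gm$, both ends equal $\Phi(J,\tau)+g|J|\zeta+O(\lambda^2\theta^{1/8})$. By (10),

$$|J|\zeta=\int_JX(t-\tau,t)\,dt+O(\lambda\theta^{1/8}).$$

Since $X(t-\tau,t)=-\sum_i(Z_i(t)-z_i(\tau))$, we obtain $M(J)=Y(J)+O(\lambda^2\theta^{1/8})$. The total error over all blocks is $O(\lambda^2\theta^{3/8})=O(\theta^{2/5})$. ∎

We now link the covariance of $Y$ to the miss curve.

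**Lemma 5.** *For a modulated workload with profile in $\mathcal M$, there is a function $\gamma(s)=\gamma(0)-\Gamma(s)$ such that*

$$\theta^{-1}\operatorname{Cov}(Y(I),Y(J))=m|I\cap J|+\int_I\int_J\gamma(|t-t'|)\,dt\,dt' \tag{12}$$

*whenever $I\cup J$ has diameter at most $\tau$. Under the IRM, (12) holds for all intervals, and $\gamma=0$ on $[\tau,\infty)$.*

*Proof.* Consider the signed random measure $d\Phi_i(t)-gZ_i(t)\,dt$. Its mean density is $a_i=-z_i'(\tau)-gz_i(\tau)$. Its second moment measure has a diagonal part of density $-z_i'(\tau)$, and these densities sum to $\theta m$.

Take two times $t<t+s$ with $s<\tau$. A request at $t$ forces both $Z_i$ and $d\Phi_i$ to vanish at $t+s$. So only the products that begin with $Z_i(t)$ remain. They require that $i$ is not requested in $[t-\tau,t+s)$, and their total density is $gz_i'(\tau+s)+g^2z_i(\tau+s)$. Thus (12) holds with

$$\theta\gamma(s)=\sum_i\big[gz_i'(\tau+s)+g^2z_i(\tau+s)-a_i^2\big].$$

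Since $\sum_iz_i+\theta f$ is constant, this gives $\gamma(0)-\gamma(s)=gB(s)$.

Under the IRM, Mecke's formula gives an off-diagonal density at all lags. For $s>\tau$ it factorizes, because $[t-\tau,t]$ and $[t+s-\tau,t+s]$ are disjoint. Hence $\gamma(s)=0$ there. Finally, $z_i(t)=e^{-x_it}$ gives

$$\theta\gamma(\tau-)=\sum_i\big[g(g-x_i)-(g-x_i)^2\big]e^{-2x_i\tau}=\sum_ix_i(g-x_i)e^{-2x_i\tau}=\theta B'(\tau).$$

Therefore $\gamma(0)=gB(\tau)+B'(\tau)$, in agreement with (7). ∎

**Proposition 6.** *Consider a modulated workload with profile in $\mathcal M$, and let $n\ge C$ and $\theta\ge n^5$. Put $S'=S$ under the IRM and $S'=1/2$ otherwise. With probability at least $1-Cn^{-1/12}$,*

$$|\hat m-m|+\int_0^{S'}|\hat\Gamma-\Gamma|\le n^{-1/12}.$$

*Proof.* Let $\tilde y_k$ and $\tilde D_h$ be obtained by replacing $M$ with $Y$ in (1). We bound three errors.

*Bias.* Consider the lags $h$ that are used on $[0,S']$. By Lemma 5,

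$$\frac{\mathbb E\tilde D_h-\mathbb E\tilde D_1}{2\theta T^2}=\Gamma_h-\Gamma_1,$$

where $\Gamma_h$ is a weighted average of $\Gamma$ over $[(h-1)T,(h+1)T]$. The measurement noise cancels in the difference. The function $\Gamma$ is bounded, vanishes at $0$, and is Lipschitz on each side of $\tau$. So the bias in $L^1[0,S']$ is at most $CT$.

*Variance.* Fix $h$ and put $W_k=\tilde y_{k+h}-\tilde y_k$. Let $Y_{k,i}$ be the term of object $i$ in slot $k$. It depends only on the time interval $[(k-1)T-\tau,kT]$. When $(l-1)T\ge\tau$, the Markov property gives

$$\operatorname{Cov}(Y_{0,i},Y_{l,i})=\langle v_i,e^{((l-1)T-\tau)Q_i}w_i\rangle.$$

Here $v_i$ and $w_i$ are the centered conditional means of $Y_{0,i}$ given the state at the end and at the start of its interval. In particular, $\|v_i\|\|w_i\|\le\operatorname{Var}Y_{0,i}$.

For $b=(l-h-1)T-\tau>0$, the contribution of object $i$ to $\operatorname{Cov}(W_0,W_l)$ is therefore

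$$-\langle v_i,e^{bQ_i}(\mathrm{Id}-e^{hTQ_i})^2w_i\rangle.$$

By reversibility, this operator has norm at most $\sup_{x\ge0}e^{-bx}(Sx)^2\le(S/b)^2$. Using Lemma 4, and Cauchy–Schwarz at short distances, we obtain

$$|\operatorname{Cov}(W_k,W_l)|\le C\theta\,(1+T|k-l|)^{-2}.$$

Each $W_k$ is a centered Gaussian plus independent, centered and bounded terms whose variances sum to at most $C\theta$. Cumulants add over independent terms, so all fourth joint cumulants are $O(\theta)$. Hence

$$\operatorname{Cov}(W_k^2,W_l^2)=2\operatorname{Cov}(W_k,W_l)^2+O(\theta).$$

Averaging over $k$ and $l$ gives $\operatorname{Var}\tilde D_h\le C(\theta^2/n+\theta)$.

*Linearization.* There are at most $\theta$ time slots. Outside an event of probability $C/\theta$, Lemma 4 therefore gives $|y_k-\tilde y_k|\le C\theta^{2/5}$ for all $k$. We take the remaining expectations on this good event. Since $\mathbb E|W_k|\le C\sqrt\theta$,

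$$\mathbb E|D_h-\tilde D_h|\le C\theta^{9/10}\le C\theta n^{-1/2}.$$

Lemma 4 also gives $\mathbb E|\hat m-m|\le C/(T\sqrt\theta)$.

The total expected error is at most $C(T+T^{-2}n^{-1/2})\le Cn^{-1/6}$. Markov's inequality completes the proof. ∎

### C. Convergence

The central step is that $m$ and $\Gamma$ determine $f$ in a stable way.

**Lemma 7.** *Let $\mu,\tilde\mu\in\mathcal M$ satisfy $|m-\tilde m|+\int_0^S|\Gamma-\tilde\Gamma|\le\eta$. Then $|g-\tilde g|\le C\eta^{1/3}$, and for all $t>0$,*

$$|f'(t)-\tilde f'(t)|\le C\eta^{\,c\min(t,1/t)}. \tag{13}$$

*Proof.* We may assume that $\eta$ is small and that $\tau\le\tilde\tau$. We write $\approx$ for equality up to $O(\eta^{1/3})$.

*The characteristic time.* Both $\Gamma$ and $\tilde\Gamma$ are constant on $[S-1,S]$, so $|\Gamma(S)-\tilde\Gamma(S)|\le\eta$. On $(\tau,\tilde\tau)$ we have $\Gamma=\Gamma(S)$. On the same interval, Lemma 1 gives

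$$\tilde\Gamma\le\tilde\Gamma(S)-\tilde B'(\tilde\tau)\le\tilde\Gamma(S)-c.$$

Hence $\tilde\tau-\tau\le C\eta$.

*The slope.* On $[0,\tau]$, the function $\psi=gB-\tilde g\tilde B$ satisfies $\psi(0)=0$, $|\psi'|,|\psi''|\le C$ and $\int|\psi|\le\eta$. If $|\psi'|=a$ at some point, then $|\psi'|\ge a/2$ on an interval of length $ca$, which forces $\int|\psi|\ge ca^3$. Thus $\psi'\approx0$ and $\psi\approx0$ on $[0,\tau]$. It follows that

$$gB'(\tau)\approx\tilde g\tilde B'(\tilde\tau),\qquad B'(\tau)=\Gamma(S)-gB(\tau)\approx\tilde B'(\tilde\tau).$$

Since $B'(\tau)\ge c$, division gives $g\approx\tilde g$.

*The curve near the current size.* As $g\ge c$, we now have $B\approx\tilde B$ on $[0,1]$. By (6), $\varphi(s)=f(\tau+s)-1$ solves

$$\varphi'+g\varphi=m+B,\qquad\varphi(0)=0.$$

Grönwall's inequality gives $\varphi\approx\tilde\varphi$, and then $\varphi'\approx\tilde\varphi'$, on $[0,1]$. Since $\tau\approx\tilde\tau$, we obtain $f'\approx\tilde f'$ on $E=[\tau,\tau+1]$.

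*The rest of the curve.* By (2), $w=(f'-\tilde f')/2$ is analytic on $\operatorname{Re}z>0$, where $|w|\le1$. We have just shown that $|w|\le\eta^{1/4}$ on $E$. Consider

$$V(z)=\int_E\log\left|\frac{z+a}{z-a}\right|da.$$

This function is continuous on the closed half-plane and harmonic off $E$. It vanishes on the imaginary axis and at infinity, and $0\le V\le C_2$ for a constant $C_2$ that depends only on $\ell$.

The function $\log|w|+V\log(1/\eta)/(4C_2)$ is subharmonic on the half-plane minus $E$. Its upper limit is at most $0$ at every boundary point, including infinity. By the maximum principle, $|w|\le\eta^{V/(4C_2)}$.

For $t>0$ we have $\log|(t+a)/(t-a)|\ge2\min(t/a,a/t)$. So $V(t)\ge c\min(t,1/t)$, which proves (13). ∎

We can now state the main result.

**Theorem 8.** *Fix $\ell,\kappa,\varepsilon>0$. There are $C,c>0$, depending only on these, such that the following holds for all $n\ge C$, all $\theta\ge n^5$, all $\sigma\in[0,1]$ and every IRM workload with profile in $\mathcal M$. With probability at least $1-Cn^{-1/12}$, the output of PMCR satisfies $|\hat g-g|\le Cn^{-1/36}$ and*

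$$|\hat L(j)-L(j)|\le\varepsilon,\qquad|\hat H(j)-H(j)|\le\varepsilon$$

*for all integers $j\in[\theta/R,\theta R]$, where $R=c\log n$.*

*Proof.* On the event of Proposition 6, the choice of $\hat\mu$ and the triangle inequality show that Lemma 7 applies to $\mu$ and $\hat\mu$ with $\eta=5n^{-1/12}$. This gives the bound on $\hat g$.

Take $\varepsilon'$ from Lemma 3 for accuracy $\varepsilon/2$. If $u\in[1/R,R]$ and $t\in[\varepsilon'u,u/\varepsilon']$, then $\min(t,1/t)\ge\varepsilon'/R$. The right side of (13) is then at most $C_3\exp(-c_3\varepsilon'\log n/R)$, where $C_3,c_3$ depend only on $\ell,\kappa$. This is below $\varepsilon'$ when $R/\log n$ is a small enough constant.

By Lemma 3, the errors in $\bar L(u)$ and $\bar H(u)$ are at most $\varepsilon/2$. Finally, $H(j)=\bar H(j/\theta)$, and the error in Lemma 2 is at most $\varepsilon/2$ because $j\ge n^5/R$. ∎

In particular, for a fixed accuracy, confidence and range, $n$ is a constant. The ISP then needs $O(\theta)$ requests, summarized by a bounded number of counts.

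### D. Optimality Gap

Let $P$ CPs share $K=P\theta$ slots equally, and let CP $p$ receive a known fraction $\omega_p$ of the requests. The ISP runs PMCR on each CP for $n$ of that CP's cycles. It then repartitions once, choosing integers $j_p\ge\varepsilon\theta$ with $\sum_pj_p\le K$ that minimize $\sum_p\omega_p\hat L_p(j_p)$.

**Corollary 9.** *Let $\varepsilon\in(0,1/2)$, and let every CP run LRU on an IRM workload with profile in $\mathcal M$. There is $n=n(P,\varepsilon,\ell,\kappa)$ such that for $\theta\ge n^5$, with probability at least $1-\varepsilon$, the new partition has a steady-state miss ratio within $5\varepsilon$ of that of the best partition.*

*Proof.* Choose $n$ so that $R\ge\max(P,1/\varepsilon)$ and Theorem 8 holds for all CPs with probability at least $1-\varepsilon$. The chosen partition is then within $2\varepsilon$ of the best one with all $j_p\ge\varepsilon\theta$.

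Let $j^*$ be an optimal partition, and put $j_p'=\lfloor(1-2\varepsilon)j_p^*+2\varepsilon\theta\rfloor$. For large $\theta$, the partition $j'$ is feasible and has all $j_p'\ge\varepsilon\theta$.

If $j_p'\ge j_p^*$, then $L_p(j_p')\le L_p(j_p^*)$. Otherwise $j_p^*>j_p'\ge\max(\varepsilon\theta,(1-2\varepsilon)j_p^*)$. In that case Lemma 2 and (4) give $L_p(j_p')\le L_p(j_p^*)+3\varepsilon$ once $n$ is large. ∎

## V. Performance Limits

We show that the logarithmic range is optimal under noise (Sec. V-A), examine the other assumptions (Sec. V-B), and then let popularity change over time (Sec. V-C).

### A. Range of Recoverable Sizes

**Theorem 10.** *Let $\ell$ and $\kappa$ be small enough absolute constants, and let $\sigma>0$. There is $C_\sigma$ such that the following holds for every integer $n\ge2$, every slot length $T=1/q$ with $q$ a positive integer, and all sufficiently large $\theta$. With $R=C_\sigma\log n$, there are two IRM workloads with profiles in $\mathcal M$ such that:*

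1. *their observations (1) over $n$ cycles are within total variation distance $1/2$;*
2. *their miss ratios differ by at least $1/50$ at both sizes $\lceil\theta/R\rceil$ and $\lceil\theta R\rceil$.*

*Proof.* We construct two profiles with nearly equal covariances, and then realize them by workloads.

*A signed measure.* Let $d$ be a large integer. Take the divided difference weights $w_x$ on the $d+2$ nodes $0,\frac12,1,4,9,\dots,d^2$, normalized by $w_0=1$. They annihilate polynomials of degree at most $d$. For $1\le j\le d$,

$$|w_{j^2}|=\frac{(d!)^2}{(d-j)!\,(d+j)!}\cdot\frac1{j^2-1/2}\le\frac1{j^2-1/2}.$$

These bounds sum to less than $3$. Since the weights sum to zero, $\sum_x|w_x|\le8$.

Put $\xi_0=\sum_xw_x\delta_{x/(100d)}$. For $\operatorname{Re}t\ge0$ and $|t|\le7$, Taylor's formula gives

$$\Big|\int e^{-xt}\,\xi_0(dx)\Big|\le8\,\frac{(0.07d)^{d+1}}{(d+1)!}\le8e^{-d}.$$

Let $\xi=\xi_0+\delta_d-2\delta_{2d}$. For $t\in[1,6]$, the integrals of $e^{-xt}$, $xe^{-xt}$ and $(1-e^{-xt})/x$ against $\xi$ are all $O(de^{-d})$. For $\xi_0$ this follows from the last display, by Cauchy's estimate and by integration in $t$. For $\delta_d-2\delta_{2d}$ it is a direct computation.

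*The two profiles.* Let $\xi^-$ be the negative part of $\xi$. On $[0,\infty)$ define

$$\mu=\tfrac13(\delta_0+\delta_1)+\tfrac1{30}\xi^-,\qquad\tilde\mu=\mu+\tfrac1{30}\xi+\alpha_0\delta_0+\alpha_1\delta_1,$$

and put the remaining mass at $\infty$. The characteristic time of $\mu$ lies in $[1,3]$. Choose $\alpha_0,\alpha_1$ so that $\tilde f(\tau)=1$ and $\tilde f'(\tau)=m$. This linear system has determinant $1-(1+\tau)e^{-\tau}\ge1-2/e$ in absolute value, so $\alpha_0,\alpha_1=O(de^{-d})$.

For large $d$, both measures are profiles with mass at least $1/4$ at each of $0$ and $1$. They therefore satisfy (5) strictly, for absolute $\ell,\kappa$. They share $\tau$ and $m$. Their functions $\gamma=\Gamma(S)-\Gamma$ differ by $O(de^{-d})$ and vanish beyond $\tau$.

In both profiles, the finite positive atoms lie in $[1/(200d),2d]$, and $u\le f^{-1}(u)\le4u$. Hence each satisfies

$$|\bar L(R)-\mu\{0\}|\le e^{-R/(200d)},\qquad|\bar L(1/R)-\mu[0,\infty)|\le8d/R.$$

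The two masses at $0$ differ by $1/30+O(de^{-d})$, and so do the two masses of $[0,\infty)$. For $R\ge10^4d$, the curves thus differ by at least $1/40$ at both $R$ and $1/R$.

*The workloads.* Realize an atom of mass $a$ at $x\in(0,\infty)$ by $\lfloor a\theta/x\rfloor$ objects of rate $x$. Realize mass $a$ at $0$ by $\theta^2$ objects of rate $a/\theta$. One more object takes the remaining traffic.

As $\theta\to\infty$ with $d$ fixed, the resulting profiles converge to $\mu$ and $\tilde\mu$. Their values of $\tau$ and $m$ are within $O(1/\theta)$ of the limits. Lemmas 2 and 3, with (4), give claim 2.

*The observations.* By Lemmas 4 and 5 and Lindeberg's theorem, the vectors $((y_k-\theta Tm)/\sqrt\theta)_{k\le nq}$ converge to centered Gaussians, with covariances $\Sigma,\tilde\Sigma\succeq\sigma^2T\,\mathrm{Id}$. Because of the independent Gaussian noise, the densities converge pointwise. The convergence therefore holds in total variation.

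By (12) and Cauchy–Schwarz, $\|\Sigma-\tilde\Sigma\|_F^2\le2nT^2\int_0^\infty(\gamma-\tilde\gamma)^2$. The sum of the two Kullback–Leibler divergences between the limits is

$$\tfrac12\operatorname{tr}\big(\Sigma^{-1}(\tilde\Sigma-\Sigma)\tilde\Sigma^{-1}(\tilde\Sigma-\Sigma)\big)\le\frac{\|\Sigma-\tilde\Sigma\|_F^2}{2\sigma^4T^2}\le\frac{Cnd^2e^{-2d}}{\sigma^4}.$$

This is below $1/8$ when $d$ is a large multiple of $\log n$, depending on $\sigma$. Pinsker's inequality gives claim 1. ∎

### B. Sensitivity to the Assumptions

The next statement holds even for an ISP that sees the time and the outcome of every request without noise. Under the IRM the times are independent of the outcomes, so only the outcomes matter.

**Proposition 11.** *Consider the hit/miss outcomes of $r$ consecutive IRM requests.*

*(a) Without the curvature condition, there are two workloads whose outcomes are within total variation distance $2r\,2^{-\theta}$, while their values of $L(2\theta-1)$ tend to $0$ and $1/6$. For both, $L(\theta)\to1/4$.*

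*(b) Suppose that the catalog has $N$ objects, $N\max_ip_i^2\le A/\theta$, and $L=L(\theta)\in(0,1)$. Then the outcomes are within total variation distance $\sqrt{Ar/(\theta L(1-L))}$ of independent coin flips with bias $L$.*

*Proof.* (a) The first workload has one object of popularity $1/2$ and $2(\theta-1)$ equally popular others. The second has one object of popularity $2/3$ and $4(\theta-1)$ equally popular others.

While the popular object is cached, the miss probability is exactly $1/4$ in both. It is absent only if the last $\theta$ requests avoided it, which has probability at most $2^{-\theta}$. Each sequence is thus within $r2^{-\theta}$ of the same independent sequence. With $2\theta-1$ slots, the first catalog fits in the cache, while the second miss ratio tends to $\frac13\cdot\frac12$.

(b) Let $\pi$ be the total popularity outside the cache. It is a function of the $N$ independent times since each object was last requested. Changing one of these times exchanges at most one cached object. The Efron–Stein inequality therefore gives $\operatorname{Var}\pi\le A/\theta$.

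By the chain rule and convexity, the divergence of the outcomes from coin flips is at most $r\operatorname{Var}\pi/(L(1-L))$. Pinsker's inequality completes the proof. ∎

So, for workloads as in (b) with $A$ fixed and $L$ bounded away from $0$ and $1$, $o(\theta)$ requests reveal nothing beyond the current miss ratio.

### C. Changing Content Popularity

For modulated workloads, Lemma 5 identifies the covariance only at lags below $\tau$. We therefore restrict the integral in step 5 of PMCR to $[0,1/2]$. If the true slope $g$ is known, we also add the error in the slope to the quantity being minimized.

**Theorem 12.** *Fix $\ell,\kappa,\varepsilon>0$, and consider modulated workloads with profile in $\mathcal M$, in either of the following cases.*

*(a) The slope $g$ is known.*

*(b) The slope is unknown. The profile lies in a small enough neighborhood, depending on $\varepsilon$, of a fixed $\mu^*\in\mathcal M$ whose support contains an open interval around its own slope.*

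*Then there is $n_0$ such that for $n\ge n_0$ and $\theta\ge n^5$, with probability at least $1-Cn^{-1/12}$, the modified algorithm satisfies $|\hat L(j)-L(j)|\le\varepsilon$ for all integers $j\in[\varepsilon\theta,\theta/\varepsilon]$. The number $n_0$ depends only on $\ell,\kappa,\varepsilon$ and, in case (b), on $\mu^*$.*

*Proof.* We first prove uniqueness. Let $\mu,\tilde\mu\in\mathcal M$ have $m=\tilde m$ and $\Gamma=\tilde\Gamma$ on $[0,1/2]$. In case (a) assume $g=\tilde g$, and in case (b) assume $\mu=\mu^*$. By (8) and uniqueness of the Laplace transform,

$$g(g-x)\,\nu(dx)=\tilde g(\tilde g-x)\,\tilde\nu(dx).$$

If $g\ne\tilde g$, the two sides have opposite signs strictly between $g$ and $\tilde g$, so $\nu$ vanishes there. Case (b) excludes this. Thus $g=\tilde g$ in both cases, and $\nu=\tilde\nu$ away from the point $g$. Both measures have mass $m$, so $\nu=\tilde\nu$.

Next, $\tau$ and $\tilde\tau$ both solve $\int x^{-1}(e^{xt}-1)\,\nu(dx)=1$. The left side is strictly increasing in $t$ where it is finite. Hence $\tau=\tilde\tau$ and $\mu=\tilde\mu$.

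Now work on the event of Proposition 6. There, $\mu$ and $\hat\mu$ agree within $5n^{-1/12}$ in all fitted quantities. Suppose that their curves $\bar L$ could differ by more than $\varepsilon/2$ on $[\varepsilon,1/\varepsilon]$ for arbitrarily large $n$ and, in case (b), for $\mu$ arbitrarily close to $\mu^*$. By compactness, a subsequence of these pairs converges. By uniqueness, the two limits coincide, which contradicts Lemma 3. Lemma 2 accounts for the remaining $\varepsilon/2$. ∎

The algorithm does not need to know $\mu^*$ or the modulating chains, and no bound on their mixing times is required.

## VI. Conclusion

For a large LRU cache with Poisson requests, whose miss ratio and curvature are bounded below, the fluctuations of the miss counts at one size reveal the miss curve and the cumulative popularity over a range of sizes. Under measurement noise, this range grows logarithmically with the observation time and no faster. An ISP can use these counts to partition its storage without exploration. For the same reason, a CP cannot protect its popularity profile merely by keeping its allocation fixed. It remains open whether exact counts allow a larger range, and which other replacement policies admit a similar inversion.

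## References

[1] A. Araldo, G. Dán, D. Rossi, "Stochastic dynamic cache partitioning for encrypted content delivery," *ITC*, 2016. arXiv:1603.09490.

[2] A. Araldo, G. Dán, D. Rossi, "Caching encrypted content via stochastic cache partitioning," *IEEE/ACM Trans. Netw.*, 2018.

[3] R. Mattson, J. Gecsei, D. Slutz, I. Traiger, "Evaluation techniques for storage hierarchies," *IBM Syst. J.*, 1970.

[4] C. Waldspurger, N. Park, A. Garthwaite, I. Ahmad, "Efficient MRC construction with SHARDS," *USENIX FAST*, 2015.

[5] F. Olmos, B. Kauffmann, "An inverse problem approach for content popularity estimation," arXiv:1510.07480, 2015.

[6] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, 1977.

[7] H. Che, Y. Tung, Z. Wang, "Hierarchical Web caching systems: modeling, design and experimental results," *IEEE JSAC*, 2002.

[8] B. Jiang, P. Nain, D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," *ACM TOMPECS*, 2018. arXiv:1707.06204.

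[9] C. Fricker, P. Robert, J. Roberts, "A versatile and accurate approximation for LRU cache performance," *ITC*, 2012.

[10] E. Leonardi, G. L. Torrisi, "Modeling least recently used caches with shot noise request processes," *SIAM J. Appl. Math.*, 2017.

[11] F. Olmos, C. Graham, A. Simonian, "Cache miss estimation for non-stationary request processes," *Stochastic Systems*, 2018.

[12] P. Jelenković, X. Kang, "Characterizing the miss sequence of the LRU cache," *ACM SIGMETRICS Perform. Eval. Rev.*, 2008.

[13] A. Orlitsky, A. T. Suresh, Y. Wu, "Optimal prediction of the number of unseen species," *PNAS*, 2016.

[14] Y. Wu, P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, 2019.

[15] R. R. Bahadur, "A note on quantiles in large samples," *Ann. Math. Statist.*, 1966.

[16] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

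[17] M. Garetto, E. Leonardi, S. Traverso, "Efficient analysis of caching strategies under dynamic content popularity," *IEEE INFOCOM*, 2015.
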